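\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\bs}{\bar\sigma}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Stochastic Nonconvex-Strongly-Concave Minimax Optimization Attains the Statistical Rate Exactly up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

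\begin{abstract}
We study how the primal dimension $d$ governs the number of stochastic gradients needed to find an $\eps$-stationary point in smooth nonconvex-strongly-concave minimax optimization. In high dimension the optimal rates are $\eps^{-4}$ under bounded variance and $\eps^{-3}$ under averaged smoothness. We prove that, in both models, the complexity is $\tO(\eps^{-2})$ if and only if $d\le3$. For $d\le3$ and any dual dimension it is $\widetilde\Theta(\kappa^2\sigma^2\eps^{-2})$ whenever $\sigma^2\ge L\Delta$. Here $\kappa$ is the condition number, $\sigma^2$ the variance, $L$ the smoothness constant and $\Delta$ the initial gap. For $d=4$, the optimal exponent of $1/\eps$ under bounded variance lies between $2.34$ and $2.4$. It is strictly between $2$ and $4$ for $4\le d\le7$ and tends to $4$ as $d$ grows. The lower bounds hold for all randomized algorithms. To our knowledge, the threshold is new even for stochastic nonconvex minimization.
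\end{abstract}

\section{Introduction}
This paper concerns the nonconvex-strongly-concave (NC-SC) problem
\[
 \min_{x\in\R^{d}}\Phi(x),\qquad \Phi(x):=\max_{y\in\R^{d_y}}f(x,y),
\]
in which $f$ is $L$-smooth and $\mu$-strongly concave in $y$. The task is to find $\hat x$ with $\norm{\nabla\Phi(\hat x)}\le\eps$ from noisy gradients of $f$. Write $\kappa=L/\mu$.

When the dimension is unrestricted, the leading rates are known. They are $\kappa\eps^{-4}$ under bounded variance (BV) and $\kappa^{3/2}\eps^{-3}$ under averaged smoothness (AS). The upper bounds are due to \citet{sapd} and \citet{spde}. \citet{zwy} proved matching lower bounds by a quadratic lift of hard minimization instances; see also \citet{zhou} and \citet{wu}. These instances have dimension growing with $1/\eps$, and \citet{zwy} leave open what happens in fixed or low dimension.

Estimating one gradient to accuracy $\eps$ takes order $\eps^{-2}$ samples. We call this the \emph{statistical rate}. Stochastic descent pays it again at each of $\eps^{-2}$ steps. This suggests the following question.
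\begin{quote}
\emph{In which dimensions can a stationary point be found for the price of estimating a single gradient?}
\end{quote}

\paragraph{Contributions}
The answer is dimensions one, two and three, and no others. Let $T=L\Delta/\eps^2$ and $\bs^2=\max\{\sigma^2,L\Delta\}$. First, for every fixed $d$ and every $d_y$, we give a BV algorithm with complexity
\begin{equation}\label{eq:up}
 \tO\Bigl(\frac{\kappa\bs^2}{\eps^2}\,T^{\bar\theta_d}+\frac{\kappa^2\bs^2}{\eps^2}\Bigr),
 \qquad
 \bar\theta_d=\begin{cases}0,&d\le3,\\[2pt] \dfrac{(d-2)(d-3)}{4d-6},&d\ge4.\end{cases}
\end{equation}
For $d\le3$ and $\sigma^2\ge L\Delta$, this is optimal up to logarithms. It beats $\eps^{-4}$ up to dimension seven. Up to dimension five it also beats the variance-reduced rate $\eps^{-3}$, without using averaged smoothness.

Second, for $d\ge4$ and any $\delta>0$, every randomized BV algorithm needs $\Omega(\kappa\sigma^2\eps^{-2}T^{\theta_d-\delta})$ calls, where $\theta_d\in(0,1)$ is the smaller root of
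\begin{equation}\label{eq:root}
 2d\,\theta^2-(d^2-3)\,\theta+(d-2)(d-3)=0.
\end{equation}
Third, a polynomial separation from $\eps^{-2}$ also holds under AS for $d\ge4$, so both models have the same threshold. Table~\ref{tab} lists the exponents.

\begin{table}[t]
\centering
\caption{Exponent of $1/\eps$ in the oracle complexity, with all other parameters fixed}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
Primal dimension & $\le3$ & $4$ & $5$ & $6$ & $7$ & large $d$ & unrestricted\\
\midrule
BV upper bound & $2$ & $2.40$ & $2.86$ & $3.34$ & $3.82$ & $4^\dagger$ & $4^\dagger$\\
BV lower bound & $2^\dagger$ & $2.34$ & $2.63$ & $2.86$ & $3.03$ & $4-O(1/d)$ & $4^\dagger$\\
\midrule
AS upper bound & $2$ & $2.40$ & $2.86$ & $3^\dagger$ & $3^\dagger$ & $3^\dagger$ & $3^\dagger$\\
AS lower bound & $2^\dagger$ & $2.16$ & $2.29$ & $2.39$ & $2.47$ & $3-O(1/d)$ & $3^\dagger$\\
\bottomrule
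\end{tabular}

\smallskip
{\footnotesize\textbf{Note:} Entries marked $\dagger$ were known. Upper bounds are rounded up and lower bounds down.}
\end{table}

Both directions come from one scaling law. From noisy gradients, comparing function values at distance $r$ to accuracy $a$ costs order $r^2/a^2$ samples. A whole two-dimensional set can therefore be surveyed for about the price of one comparison across its diameter. In $\R^3$ such sets separate space, so they can enclose a stationary point. In $\R^4$ they do not, and a thin descending tunnel can avoid them.

\section{Related Literature}
\paragraph{Dimension-Free Bounds.}
\citet{carmon} and \citet{arjevani} established the rates $\eps^{-2}$, $\eps^{-3}$ and $\eps^{-4}$ for exact, AS and BV oracles in nonconvex minimization. For convex objectives the statistical rate is attainable in every dimension \citep{foster}. For NC-SC problems, \citet{wu} extend the BV lower bound to randomized algorithms and identify the additive term $\kappa^2\sigma^2\eps^{-2}$, which already occurs for $d=1$.

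\paragraph{Stationary Points in Fixed Dimension.}
This subject begins with \citet{vavasis}. \citet{bm} introduced gradient flow trapping, \citet{hz} settled dimension two, and \citet{chewi} settled dimension one. Recently, gradient descent was shown to be optimal for $d\ge7$ \citep{seven}, and \citet{ou} showed that its exponent first becomes optimal at $d=6$. All these results count exact queries, for which $O(\eps^{-2})$ always suffice. They do not decide whether the cost of noise multiplies the cost of search.

\paragraph{Sources of Our Techniques.}
For $d\le3$ we run a noise-tolerant form of the trapping schemes of \citet{bm} and \citet{hz}. For $d\ge4$ we use the idea of \citet{aldous} to sample before searching locally. Our samples are random fractals, analyzed by the second-moment method of \citet{lyons}. Removing the bias of proximal estimates by multilevel sampling follows \citet{giles} and \citet{asi}. Hidden descending paths, and averaging over the place where a path is cut, are standard in lower bounds for local search \citep{aaronson,bm}. We pass from minimization to minimax lower bounds by the lift of \citet{zwy}.

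\section{Problem Setup and Oracle Complexity}
Norms are Euclidean unless marked otherwise. Constants $c,C>0$ may depend on $d$ and, in the lower bounds, on $\delta$. They never depend on $d_y$. The notation $\tO$ also hides powers of $\log(2\kappa\bs^2/\eps^2)$.

\paragraph{Function class.}
The gradient of $f:\R^d\times\R^{d_y}\to\R$ is $L$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave, and
\[
 \Phi(0)-\inf\Phi\le\Delta,\qquad \norm{\nabla_yf(0,0)}^2\le L\Delta.
\]
Some bound on the initial dual residual is necessary \citep{wu}. Any other known bound would change only our logarithms. We use the standard facts that the maximizer $y^*(x)$ is $\kappa$-Lipschitz and that $\Phi$ is $L$-weakly convex and $L(1+\kappa)$-smooth \citep[Lemma~A.1]{zwy}.

\paragraph{Oracle class.}
The class $\mathcal I^d_{\rm BV}$ consists of such functions, with $d_y$ arbitrary, together with an oracle $G(\cdot\,;\xi)$ that is unbiased for $\nabla f$ and has variance at most $\sigma^2$. The subclass $\mathcal I^d_{\rm AS}$ also satisfies $\E\norm{G(u;\xi)-G(u';\xi)}^2\le L^2\norm{u-u'}^2$ for all $u,u'$.

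\paragraph{Algorithm class and complexity measurement.}
Algorithms are adaptive and randomized, with no restriction on their queries. Each round uses a fresh hidden seed $\xi$. A round contains one point under BV and any finite batch of points under AS. Each point counts as one call. We write $\mathcal C_\eps(\mathcal I)$ for the least budget of calls with which some algorithm achieves $\norm{\nabla\Phi(\hat x)}\le\eps$ with probability at least $2/3$ on every instance in $\mathcal I$.

\subsection{Reductions between Minimax and Minimization}
The lower bounds use the following known result.

\begin{proposition}[Quadratic Lift; {\citealp[Proposition~3.1]{zwy}}]\label{prop:lift}
Let $H\in C^2(\R^d)$ be bounded below and $\ell_0$-smooth. For $h,q,\gamma>0$, set $\nu=\mu+\ell_0h$ and
\[
 f(x,y)=\frac{q^2}{h}H\Bigl(\frac{hy}{q}\Bigr)-\frac\nu2\norm{y-\gamma x}^2 .
\]
Then $f$ is $\mu$-strongly concave in $y$ and $(\nu(1+\gamma^2)+\ell_0h)$-smooth, and
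\[
 \Phi(0)-\inf\Phi\le\frac{q^2}{h}(H(0)-\inf H)+\frac{q^2\norm{\nabla H(0)}^2}{2\mu},\qquad
 \Bigl\|\nabla H\Bigl(\frac{h\gamma x}{q}\Bigr)\Bigr\|\le\frac{1+\ell_0h/\nu}{\gamma q}\norm{\nabla\Phi(x)}.
\]
Substituting for $\nabla H$ an unbiased oracle with variance $v^2$ and AS constant $S$ gives an oracle for $\nabla f$ with variance at most $q^2v^2$ and AS constant at most $\nu(1+\gamma^2)+hS$.
\end{proposition}

The upper bounds need a reduction in the other direction. Let $\Psi_z(x)=\Phi(x)+L\norm{x-z}^2$. This function is $L$-strongly convex and $4\kappa L$-smooth, and its minimizer $x_z$ is $2$-Lipschitz in $z$. The Moreau envelope $P(z)=\Psi_z(x_z)$ satisfies
\[
 \nabla P(z)=2L(z-x_z)=\nabla\Phi(x_z).
\]
Hence $P$ is $6L$-smooth. Also $P(0)-\inf P\le\Delta$.

\begin{proposition}[Envelope Oracle]\label{prop:env}
Let $\eps^2\le L\Delta$ and $\norm z,\norm{z'}=\tO(\Delta/\eps)$. Below, $\tO$ also hides logarithms of $b$ and $\Delta/a$.
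\begin{enumerate}
\item[(i)] For each integer $b\ge1$, $\tO(\kappa b)$ calls produce $\hat x$ and $g_b(z)=2L(z-\hat x)$ with
\[
 \E\norm{g_b(z)-\nabla P(z)}^2\le8\bs^2/b,\qquad
 \E\norm{\nabla\Phi(\hat x)-\nabla P(z)}^2\le32\kappa\bs^2/b.
\]
\item[(ii)] For $0<a\le\Delta$, the difference $P(z')-P(z)$ can be estimated within $a$, with failure probability $\delta'\le1/2$, using $\tO\bigl(\kappa(1+\bs^2\norm{z-z'}^2/a^2)\log(1/\delta')\bigr)$ calls.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:env}.

\section{The Low-Dimensional Upper Bound}
\begin{theorem}[Upper Bound]\label{thm:up}
Fix $d\ge1$. For $\kappa\ge1$ and $0<\eps^2\le L\Delta$,
\[
 \mathcal C_\eps(\mathcal I^d_{\rm AS})\le\mathcal C_\eps(\mathcal I^d_{\rm BV})
 =\tO\Bigl(\frac{\kappa\bs^2}{\eps^2}\Bigl(\frac{L\Delta}{\eps^2}\Bigr)^{\bar\theta_d}+\frac{\kappa^2\bs^2}{\eps^2}\Bigr),
\]
with $\bar\theta_d$ as in \eqref{eq:up}. The first term alone suffices to find $z$ with $\norm{\nabla P(z)}\le\eps$.
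\end{theorem}

\paragraph{Proof Sketch.}
Rescale so that $P$ is $1$-smooth and the target is a gradient of order one. A region of diameter $R$ must then be surveyed to accuracy of order $R$, on a grid of spacing of order $\sqrt R$. We estimate value differences along a dyadic tree. At scale $r$, a separating wall meets about $(R/r)^{d-1}$ cubes, and each costs $(r/R)^2$ times the price of one accurate gradient. For $d\le3$ every scale therefore costs a bounded number of gradients, and logarithmically many walls locate a stationary point.

For $d\ge4$ we first sample random two-dimensional fractals and descend slightly below the best value seen. The remaining sublevel set has small $(d-2)$-dimensional Hausdorff content. We cover its current component by cubes and survey only their boundaries. The problem then reduces to one small cube. Appendices~\ref{app:tools} and~\ref{app:up} give the details.

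\paragraph{Comparison with Existing Results.}
The leading dimension-free BV term is $\kappa\sigma^2\eps^{-2}\,T$. Theorem~\ref{thm:up} replaces $T$ by $T^{\bar\theta_d}$, where $\bar\theta_d=\frac15,\frac37,\frac23,\frac{10}{11}$ for $d=4,5,6,7$. For $d\le3$ it meets the following testing bound, which is due to \citet{wu}. Appendix~\ref{app:low} gives a short proof for our classes.

\begin{proposition}\label{prop:stat}
For $d\ge1$, $\kappa\ge8$ and $\eps^2\le L\Delta$, both complexities are at least $\kappa^2\sigma^2/(144\eps^2)$.
\end{proposition}

\section{The Lower Bound from Dimension Four}
\begin{theorem}[Lower Bound]\label{thm:low}
Fix $d\ge4$ and $\delta>0$. There are $c,T_0>0$ such that, for $\kappa\ge8$ and $T=L\Delta/\eps^2\ge T_0$,
\[
 \mathcal C_\eps(\mathcal I^d_{\rm BV})\ge c\,\frac{\kappa\sigma^2}{\eps^2}\,T^{\theta_d-\delta},\qquad
 \mathcal C_\eps(\mathcal I^d_{\rm AS})\ge c\,\frac{\kappa\min\{\sigma^2,\kappa L\Delta\}}{\eps^2}\,T^{\frac{(d-2)(d-3)}{2d(d-1)}-\delta}.
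\]
The hard instances have $d_y=d$ and additive Gaussian noise.
\end{theorem}

\paragraph{Proof Sketch.}
A deep descending tunnel is easy to follow under noise, because its walls are steep. We therefore interrupt it by wide \emph{rooms}. The tunnel leaves each room through a narrow door at a random place. The only hint to the door is a weak slope on the floor, and reading it costs one accurate gradient. The next room lies far away, at a random position.

An algorithm could instead scan for the door, or search directly for the next room. Large rooms defeat the first attack and small rooms defeat the second. For $d\ge4$ some size defeats both. Placing a smaller copy of the construction inside every room improves the exponent, and \eqref{eq:root} is the fixed point of this recursion. Appendices~\ref{app:hard} and~\ref{app:low} contain the proof.

\begin{corollary}[Sharp Threshold]
Fix $L,\Delta,\sigma>0$ and $\kappa\ge8$. In either oracle model, the complexity is $\tO(\eps^{-2})$ as $\eps\to0$ if and only if $d\le3$. For $d\le3$ it equals $\widetilde\Theta(\kappa^2\sigma^2\eps^{-2})$, uniformly over $\kappa\ge8$ and $\eps^2\le L\Delta\le\sigma^2$.
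\end{corollary}

\paragraph{Nonconvex Minimization.}
Both theorems hold, with $\kappa$ replaced by $1$, for minimizing an $L$-smooth function $F$. For the upper bound take $f(x,y)=F(x)-Ly^2/2$. For the lower bound, rescale the function of Lemma~\ref{lem:info} instead of lifting it. Thus stochastic nonconvex minimization attains the convex rate $\tO(\eps^{-2})$ of \citet{foster} exactly when $d\le3$.

\section{Conclusion and Future Work}
The statistical rate is attainable up to primal dimension three, whatever the dual dimension, and is lost at dimension four. Under bounded variance, dimensions four to seven form an intermediate regime in which neither $\eps^{-2}$ nor $\eps^{-4}$ is the right rate.

Our bounds do not determine the exact exponent for any $d\ge4$. For $d=4$ under BV they leave the interval $[(29-\sqrt{105})/8,\,12/5]$. We have also not optimized the low-noise regime $\sigma^2<L\Delta$. Finally, it would be interesting to find the dependence on $\kappa$ when only the dual dimension is small.

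\appendix
\section{Proof of Proposition~\ref{prop:env}}\label{app:env}
\paragraph{Part (i).}
Let $f_z(x,y)=f(x,y)+L\norm{x-z}^2$, with saddle point $u^*=(x_z,y^*(x_z))$. The operator $F=(\nabla_xf_z,-\nabla_yf_z)$ is $3L$-Lipschitz and $\mu$-strongly monotone. Run stochastic extragradient \citep{jnt} from the origin with $\eta=1/(6Lb)$:
\[
 w_t=u_t-\eta(F(u_t)+e_t),\qquad u_{t+1}=u_t-\eta(F(w_t)+e'_t),
\]
where $e_t,e'_t$ are the oracle errors. We have $\norm{u_{t+1}-w_t}^2\le\frac12\norm{w_t-u_t}^2+2\eta^2\norm{e'_t-e_t}^2$. Expanding squares therefore gives, for every $u$,
\begin{equation}\label{eq:eg}
 2\eta\ip{F(w_t)+e_t'}{w_t-u}\le\norm{u_t-u}^2-\norm{u_{t+1}-u}^2-\tfrac12\norm{w_t-u_t}^2+2\eta^2\norm{e'_t-e_t}^2.
\end{equation}
Take $u=u^*$. Strong monotonicity and $2\eta\mu\le\frac12$ yield
\[
 \E\norm{u_{t+1}-u^*}^2\le(1-\eta\mu)\,\E\norm{u_t-u^*}^2+4\eta^2\sigma^2.
\]
Our assumptions give $\norm{u^*}\le C\kappa(\sqrt{\Delta/L}+\norm z)$. After $\tO(\kappa b)$ steps we thus reach a point, renamed $u_1$, with $\E\norm{u_1-u^*}^2\le5\eta\bs^2/\mu$.

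Run $n=\lceil8/(\eta\mu)\rceil$ further steps. Let $(\hat x,\hat y)$ and $\bar e$ be the averages of $w_t$ and $e'_t$ over these steps. Put $\Gamma=\Psi_z(\hat x)-\Psi_z(x_z)$ and $u=(x_z,y^*(\hat x))$. Convexity-concavity gives $\frac1n\sum_t\ip{F(w_t)}{w_t-u}\ge\Gamma$. Strong concavity and $f_z(\hat x,y^*(x_z))\ge f_z(u^*)$ give $\norm{u-u^*}^2\le2\Gamma/\mu$. Summing \eqref{eq:eg},
\[
 \Gamma\le\frac\mu8\bigl(\norm{u_1-u^*}^2+\norm{u-u^*}^2\bigr)+\frac\eta n\sum_t\norm{e'_t-e_t}^2-\frac1n\sum_t\ip{e'_t}{w_t-u^*}+\ip{\bar e}{u-u^*}.
\]
The last term is at most $2\norm{\bar e}^2/\mu+\Gamma/4$, and the preceding sum has mean zero. Hence $\frac12\E\Gamma\le(\frac58+2+\frac14)\eta\bs^2$, so $\E\Gamma\le\bs^2/(Lb)$. Both claims now follow from
\[
 \norm{\hat x-x_z}^2\le2\Gamma/L,\qquad \norm{\nabla\Psi_z(\hat x)}^2\le8\kappa L\Gamma,\qquad \nabla\Phi(\hat x)=\nabla\Psi_z(\hat x)+g_b(z).
\]

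\paragraph{Part (ii).}
Let $r=\norm{z'-z}$, $M=2^J$, $z_i=z+\frac iM(z'-z)$ and $\bar g=\frac1M\sum_{i=1}^M\nabla P(z_i)$. Then $\ip{\bar g}{z'-z}$ is within $6Lr^2/M$ of $P(z')-P(z)$. With independent runs of part~(i) and independent uniform indices $I_{jk}\in\{1,\dots,M\}$, set
\[
 Y=\frac1M\sum_{i=1}^Mg_1(z_i)+\sum_{j=1}^J\frac{2^j}{M}\sum_{k=1}^{M/2^j}\bigl[g_{2^j}(z_{I_{jk}})-g_{2^{j-1}}(z_{I_{jk}})\bigr].
\]
This costs $\tO(\kappa M)$ calls. The expectation telescopes to $\frac1M\sum_i\E g_M(z_i)$, so the squared bias is at most $8\bs^2/M$. The first sum has variance at most $8\bs^2/M$, and each level $j$ has variance at most $48\bs^2/M$. Thus $\E\norm{Y-\bar g}^2\le48(J+1)\bs^2/M$.

Choose $M=\tO(1+\bs^2r^2/a^2)$ so that this is at most $a^2/(100r^2)$. Since $La\le\bs^2$, we also have $6Lr^2/M\le a/2$. So $\ip{Y}{z'-z}$ has error at most $a$ with probability at least $0.96$. Take the median of $O(\log(1/\delta'))$ repetitions.\qed

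\section{Traps, grids and random probes}\label{app:tools}
Let $\eps'=\eps/(C_0\log(2T))$ with $C_0$ large, and put $p(u)=6L\eps'^{-2}P(\eps'u/(6L))$. Then $p$ is $1$-smooth and $p(0)-\inf p\le T_1:=6L\Delta/\eps'^2$. A point with $\norm{\nabla p}=O(\log T_1)$ gives $\norm{\nabla P}\le\eps/2$.

Set $N=\bs^2/\eps'^2\ge T_1/6$. By Proposition~\ref{prop:env} and coordinatewise medians, estimating $\nabla p$ within $1$ costs $\tO(\kappa N)$. Estimating a difference of $p$ at distance $r$ within $a$ costs $\tO(\kappa(1+Nr^2/a^2))$.

Only polynomially many (in $T_1$) random events are considered below. We give each a small enough failure probability, at logarithmic cost, and argue on the event of probability at least $0.9$ that none fails. The algorithm aborts if it exceeds its budget.

\subsection{Traps and grids}
A \emph{trap} is a triple $(H,\Omega,x)$ with the following properties. The function $H$ is $p$ plus a known quadratic and is $2$-smooth. The set $\Omega$ is a known open set containing $x$. Finally, $H>H(x)$ on $\partial\Omega$. When discussing one trap we normalize $H(x)=0$.

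Fix a power of two $B\ge8$, and then a large constant $R_0$. For a radius $R>R_0$, put $s=R/B$ and $a=s/20$. Divide the cube of side $4R$ centered at $x$, the \emph{root}, into $n^d$ closed \emph{cells}. Here $n=2^J$ is the least power of two for which the squared cell diameter is at most $a$, so $n^2\asymp R$. Write $|q|$ for the side of a dyadic subcube $q$, measured in cells.

Join $x$ to the lowest corner of the root. Join the lowest corner of each dyadic cube to those of its children, and the lowest corner of each cell to its other vertices. Estimate the difference of $H$ along each such edge within $a/(J+2)$. Each estimate is computed once, when first needed; for the analysis, regard all of them as drawn in advance. Summing along edges gives $H$ at the vertices of a cell within $a$.

The \emph{value} of a cell is the least estimate among its vertices in $\Omega$, or $+\infty$ if there are none. The \emph{load} of a set of cells is $\sum|q|^2$, taken over all dyadic cubes containing one of them. Since $n^2\le CN$ for $R\le4T_1$,
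\begin{equation}\label{eq:load}
 \text{evaluating a set of cells costs }\tO(\kappa N\cdot\text{load}/n^2)\text{ calls.}
\end{equation}

\begin{lemma}\label{lem:cell}
If $y\in\Omega$ and $H(y)\le-2a$, then every cell containing $y$ has value at most $H(y)+2a$.
\end{lemma}
\begin{proof}
Write $y$ as a convex combination of the vertices $v$ and average the bound $H(v)\le H(y)+\ip{\nabla H(y)}{v-y}+a$. Some vertex has $H(v)\le H(y)+a$. By smoothness, $H\le H(y)+2a\le0$ on the segment $[y,v]$. So the segment avoids $\partial\Omega$, and $v\in\Omega$. The estimate at $v$ adds at most $a$.
\end{proof}

Given evaluated cells with least value $\omega$, their \emph{best point} $x'$ is the corresponding vertex if $\omega\le-a$, and $x$ otherwise. In both cases
\begin{equation}\label{eq:best}
 x'\in\Omega,\qquad H(x')\le\min\{\omega,-a\}+a\le0.
\end{equation}

\subsection{Random probes}
Let $d\ge4$ and let $A$ be a set of cells. On cells, let $\cH(q)$ be the indicator of $A$. On larger dyadic cubes define the \emph{content}
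\[
 \cH(q)=\min\Bigl\{|q|^{d-2},\sum_{q'\text{ child of }q}\cH(q')\Bigr\}.
\]
A \emph{probe} of $q$ starts with one particle at $q$. Each particle has four offspring, placed independently in uniformly random children of its cube, until cells are reached. Generation $i$ occupies at most $4^i$ cubes. So the probe contributes load at most $(J+1)|q|^2$ within $q$.

\begin{lemma}\label{lem:probe}
A probe of $q$ hits $A$ with probability between $\cH(q)|q|^{2-d}/(J+1)$ and $\cH(q)|q|^{2-d}$.
\end{lemma}
\begin{proof}
The hitting probability at $q$ is at most $1$, and at most $4\cdot2^{-d}$ times the sum of those at its children. This proves the upper bound by induction.

For the lower bound, let $|q|=2^j$. Distribute mass $\cH(q)$ down the tree in proportion to the contents of the children. This gives a measure $\pi$ on $A$ with $\pi(q')\le\cH(q')\le|q'|^{d-2}$ for all $q'\subseteq q$. Let $Z$ be the sum, over the final particles, of the $\pi$-mass of their cells. Then $\E Z=4^j2^{-dj}\cH(q)$.

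At most $4^j4^{j-i}$ ordered pairs of final particles have their last common ancestor in generation $i$. Each such pair contributes to $\E Z^2$ the amount
\[
 2^{-di}\sum_{q'\text{ at depth }i}\bigl(\pi(q')2^{-d(j-i)}\bigr)^2\le\cH(q)\,2^{-dj}\,4^{-(j-i)}.
\]
Hence $\E Z^2\le(j+1)\E Z$, and $\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge\E Z/(j+1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
We find a point with $\norm{\nabla p}=O(\log T_1)$ using $\tO(\kappa NT_1^{\bar\theta_d})$ calls. Proposition~\ref{prop:env}(i) with $b=\lceil C\kappa\bs^2/\eps^2\rceil$ and Markov's inequality then give the theorem. Radii decrease geometrically below, so all points used have norm $O(T_1)$. For the same reason, the added quadratics have total curvature at most $1$ when $R_0$ is large.

\subsection{Dimension at most three}
Take $B=8$. We maintain a trap in which $\Omega$ lies within $\ell_\infty$-distance $R$ of $x$. Initially $R=4T_1$, $x=0$, $H=p+\norm{\cdot}^2/(2R)$, and $\Omega$ is the open ball of radius $R$.

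While $R>R_0$, evaluate all cells that meet the boundary of a dyadic cube of Euclidean side $s$. The load is at most
\[
 C\sum_{u=1,2,4,\dots,n}u^2(n/u)^{d-1}=O(n^2\log n),
\]
because $d\le3$. Let $x'$ be the best point. By Lemma~\ref{lem:cell} and \eqref{eq:best}, $H(y)\ge H(x')-3a$ for every $y\in\Omega$ on these boundaries.

Take a dyadic cube of side $s$ containing $x'$, and let $U$ be the concentric open cube of side $3s$. Set $H'=H+\norm{\cdot-x'}^2/(2s)$. On $\Omega\cap\partial U$ we have $H'\ge H(x')-3a+s/2>H'(x')$. On $\partial\Omega$ we have $H'>0\ge H'(x')$. So $(H',\Omega\cap U,x')$ is a trap, with radius $2s=R/4$.

When $R\le R_0$, the minimum of $H$ over $\overline\Omega$ is attained in $\Omega$, so $\norm{\nabla H(x)}\le2\sqrt dR_0$. Each of the $O(\log T_1)$ added quadratics has gradient at most $2\sqrt d$ at $x$. Hence $\norm{\nabla p(x)}=O(\log T_1)$. By \eqref{eq:load} the total cost is $\tO(\kappa N)$.

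\subsection{Dimension at least four}
Write $\theta=\bar\theta_d$ and choose $B$ with $3B^{-\theta}\le\frac12$. We define a recursive procedure $\mathrm{Solve}(H,\Omega,x,R)$ on traps. It returns $x'\in\Omega$ with $H(x')\le H(x)$ that is either
\begin{itemize}
\item an \emph{escape}, meaning $\norm{x'-x}\ge R$; or
\item a \emph{solution}, meaning $\norm{\nabla H(x')}\le3+k$, where $k$ is the number of recursion levels below the call.
\end{itemize}
Let $\mathrm{Drop}(H,\Omega,x,s)$ denote $\mathrm{Solve}(H+\norm{\cdot-x}^2/(2s),\Omega,x,s)$. If its output is an escape, then $H$ has decreased by at least $s/2$. Otherwise the output is a solution for $H$, with tolerance larger by one. In particular, $\mathrm{Drop}(p,\R^d,0,4T_1)$ must return a point with $\norm{\nabla p}=O(\log T_1)$.

\paragraph{Base case $R\le R_0$.}
Compute $g$ within $1$ of the current gradient, and stop if $\norm g\le2$. Otherwise move by $-g/4$, stopping as soon as the distance from $x$ reaches $R$, and repeat. Along each step $H$ stays below its value at the start of the step, so the path remains in $\Omega$. A full step lowers $H$ by at least $1/4$. If the first step is full, then $\norm{\nabla H(x)}\le4R+1$, and $H$ varies by $O(1)$ on the ball. The cost is therefore $\tO(\kappa N)$.

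\paragraph{Recursive case.}
Put $S=n^{2\theta}$. If a call to $\mathrm{Drop}$ below yields a solution, return it.

\emph{Step 1: sample and descend.} Evaluate $\tO(S)$ probes of the root. Let $\omega$ be the least value found and $x_1$ the best point. Call a cell \emph{low} if its value is less than $\tau=\min\{\omega,-a\}$. The content of the low cells satisfies
\begin{equation}\label{eq:content}
 \cH(\text{root})<n^{d-2}/S.
\end{equation}
Indeed, let $\tau^*$ be the least level at which the cells of value at most $\tau^*$ have content at least $n^{d-2}/S$. By Lemma~\ref{lem:probe} some probe hits these cells, so $\tau\le\tau^*$.

Let $x_2=\mathrm{Drop}(H,\Omega,x_1,s)$. Since $s/2=10a$, \eqref{eq:best} gives $H(x_2)\le\tau-9a$. If $\norm{x_2-x}\ge R$, return $x_2$. Otherwise $x_2$ lies in a cell of value at most $\tau-7a$.

\emph{Step 2: define blocks.} Test a dyadic cube with $\tO(1)$ fresh probes, and call it \emph{heavy} if at least a fraction $1/(2J+2)$ of them hit a low cell. Each test is run once, when needed. By Lemma~\ref{lem:probe} and Chernoff bounds,
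\[
 \cH(q)=|q|^{d-2}\ \Longrightarrow\ q\text{ is heavy}\ \Longrightarrow\ \cH(q)\ge|q|^{d-2}/(4J+4).
\]
A \emph{block} is a maximal heavy cube. Every low cell lies in a block, which is found by testing its ancestors. Proper ancestors of blocks are not heavy, so content is additive at them. With \eqref{eq:content} this gives
\begin{equation}\label{eq:blocks}
 \sum_{\text{blocks }q}|q|^{d-2}\le\Lambda:=(4J+4)\,n^{d-2}/S.
\end{equation}
In particular, for large $R_0$ every block has Euclidean diameter less than $s$.

\emph{Step 3: flood.} Evaluate the cell of $x_2$ and process its block. To \emph{process} a block, evaluate all cells meeting its boundary, and process the blocks of the low ones unless already processed. If one of these low cells meets the boundary of the root, return its best vertex, which is an escape.

Otherwise let $W$ be the union of the processed blocks. We claim that $H>\tau-3a$ on $\Omega\cap\partial W$. At a point violating this, all surrounding cells would be evaluated, and they would be low by Lemma~\ref{lem:cell}. They would then lie in $W$, making the point interior to $W$.

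\emph{Step 4: finish in one block.} Let $\omega'\le\tau-7a$ be the least value among the cells evaluated by the flood, not counting probes. Let $x_3\in W$ be its vertex. Then $H(x_3)\le\omega'+a\le\tau-6a$, so $(H,\Omega\cap\operatorname{int}W,x_3)$ is a trap. Apply $\mathrm{Drop}$ to it with radius $s$ to get $x_4$ with $H(x_4)\le\omega'-9a$.

Let $q$ be a processed block containing $x_4$. By Lemma~\ref{lem:cell} and the minimality of $\omega'$, we have $H>H(x_4)$ on $\Omega\cap\partial q$. Return $\mathrm{Solve}(H,\Omega\cap\operatorname{int}q,x_4,s)$. This is a solution, because $q$ is too small to allow an escape.

\paragraph{Cost.}
Step 1 has load $\tO(n^2S)$. Testing a cube $q$ adds load $\tO(|q|^2)$, so the tests multiply the load of the flood by logarithmic factors only. It remains to count, for each dyadic $u$, the cubes of side $u$ that contain a cell evaluated by the flood. Measure distances in cells and in $\ell_\infty$.

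Call a processed block \emph{large} if its side is at least $u$. At most $C(|q|/u)^{d-1}$ cubes of side $u$ lie within $7u$ of the boundary of a large block $q$.

Now consider the points of $W$ farther than $5u$ from every large block, and take a maximal $10u$-separated subset. Suppose it has at least two points. Since $W$ is connected, each of them starts a chain of small blocks that reaches distance $2u$ and stays within distance $3u$. These chains are disjoint, and the sides in each sum to at least $2u$. By \eqref{eq:blocks}, the subset has at most $1+\Lambda/u$ points in any case. The remaining cubes therefore number at most $\min\{C(1+\Lambda/u),(n/u)^d\}$.

Multiplying by $u^2$, the load at scale $u$ is at most a constant times
\[
 \sum_{\text{blocks }q}|q|^{d-1}+n^2+\min\{\Lambda u,\ n^du^{2-d}\}
 \le\Lambda^{\frac{d-1}{d-2}}+n^2+\Lambda^{\frac{d-2}{d-1}}n^{\frac d{d-1}}.
\]
Since $S^{2d-3}=n^{(d-2)(d-3)}$, the first and third terms on the right are both $\tO(n^2S)$. By \eqref{eq:load} and $S\asymp R^\theta$,
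\[
 \mathrm{cost}(R)\le3\,\mathrm{cost}(R/B)+\tO(\kappa NR^\theta).
\]
As $3B^{-\theta}\le\frac12$, the total is $\tO(\kappa NT_1^\theta)$.\qed

\section{The hard function}\label{app:hard}
Notation from Appendices~\ref{app:env}--\ref{app:up} is no longer in force. Put $m=d-1\ge3$ and write points as $(t,z)\in\R\times\R^m$. We refer to $t$ as time. Fix a resolution $w_*\ge1$; all radii below are at least $w_*$. For a smooth function $M$, let
\[
 \cJ M=(w_*^{k-1}D^kM)_{k=1}^{d+1}.
\]

Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, has $\chi'<0$ on $(1,2)$, is concave on $[1,\frac32]$, and has $\chi(\frac32)=\frac12$. Fix a smooth nondecreasing $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

\subsection{Tubes}
A \emph{tube} is a function $A(t)b(t,z)$ with $b=\chi(\norm{z-c(t)}/\rho(t))$. It has depth $A$, center $c$ and radius $\rho$. Its \emph{floor} is the set $\{b=1\}$. Our functions have the form $t-M$, where $M$ is a sum of tubes built from two kinds of phases.

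In a \emph{move} of duration $\vartheta$, one tube, the \emph{tip}, has $A'=2$. Its center and radius are interpolated between their end values with weight $\psi((t-t_0)/\vartheta)$. The displacement and the radii are at most $C\vartheta$, and $A\ge\rho/C$. There may be a second tube, the \emph{room}, with constant depth, center and radius. The room is either concentric with the tip or contains the support of the tip in its floor.

A \emph{merge} has parameters $K,r,w$ with $w\log K\le r\le K$, and duration $r$. The tip has fixed center and radius $w$. It is supported in the floor of a room of radius $\asymp r$ and initial depth $D_0\le CK$. With
\[
 \lambda(t)=\frac{K^{\psi((t-t_0)/r)}-1}{K-1},
\]
the room has depth $D_0(1-\lambda)$. The tip has depth $A=A_0(t)+D_0\lambda$, where $A_0'=2$ and $r\le A_0\le CK$.

\begin{lemma}\label{lem:phase}
In both phases, $\norm{\nabla(t-M)}\ge1/C$. If the depth of the tip is $O(\bar A)$, with $\bar A=K$ in a merge, then $\norm{D^k(Ab)}\le C\bar A\rho^{-k}$ for $k\le d+1$. In a merge, the $k$th derivative of the room is at most $CK(r^{-1}\log K)^k$.
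\end{lemma}
\begin{proof}
In a move, the $j$th derivatives of $c$ and $\rho$ are $O(\vartheta^{1-j})=O(\rho^{1-j})$. In a merge, $|\lambda^{(j)}|\le C(r^{-1}\log K)^j\le Cw^{-j}$. The derivative bounds follow by the chain and product rules.

Let $g=\norm{\nabla_zM}$. Where both tubes have nonzero $z$-gradient, these gradients point the same way. Hence $g\ge A\norm{\nabla_zb}$. If $b\in[\frac14,\frac34]$, then $g\ge A/(C\rho)$, which is bounded below. Assume now that $b\notin[\frac14,\frac34]$.

In a move, $|\partial_tb|\le(\norm{c'}+2|\rho'|)\norm{\nabla_zb}$. Therefore
\[
 |\partial_t(t-M)|=|1-2b-A\partial_tb|\ge\tfrac12-Cg.
\]
In a merge, $\partial_t(t-M)=1-2b+D_0\lambda'(b_{\rm room}-b)$. For $b<\frac14$ this is at least $\frac12$. For $b>\frac34$ we have $b_{\rm room}=1$, and concavity of $\chi$ gives $1-b\le w\norm{\nabla_zb}$. Moreover
\[
 D_0\lambda'\le\frac{C\log K}{r}\Bigl(D_0\lambda+\frac{D_0}{K-1}\Bigr)\le\frac{CA}{w}.
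\]
So $\partial_t(t-M)\le-\frac12+Cg$. In every case, $g$ or $|\partial_t(t-M)|$ is bounded below.
\end{proof}

Thus a tip has $\norm{\cJ(Ab)}\le C\bar A/\rho$ and, at each time, is supported on a ball of radius $2\rho$. If its center has density at most $p$, then
\begin{equation}\label{eq:tip}
 \int\norm{\cJ(Ab)}^2dz\le C\bar A^2\rho^{m-2},\qquad
 \E\norm{\cJ(Ab)(t,z)}^2\le Cp\,\bar A^2\rho^{m-2}.
\end{equation}

\subsection{Modules}
\begin{definition}
Let $\max\{\sqrt K,w_*\}\le w\le K$. A \emph{$(K,w,Q)$-module} with constant $C$ is a smooth function $M$ on $[0,\tau]\times\R^m$, with $\tau\le CK$ deterministic, that depends on finitely many independent random variables. It comes with $Q$ subsets of these variables, called \emph{cuts}, generating $\sigma$-fields $\cF_1,\dots,\cF_Q$. The following must hold for all values of the variables.
\begin{enumerate}
\item[(M1)] Near $t=0$, $M=(K+2t)\chi(\norm z/K)$. Near $t=\tau$, $M=(K+2t)\chi(\norm{z-e}/w)$ for a random \emph{exit} $e$. Everywhere $0\le M\le K+2t$, and $M=0$ for $\norm z\ge CK$.
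\item[(M2)] $\norm{\nabla(t-M)}\ge1/C$, $\norm{D^2M}\le C$, and $\int\norm{\cJ M(t,z)}^2dz\le CK^m$ for each $t$.
\item[(M3)] The variances $V_v=\E\bigl[\norm{\cJ M-\E[\cJ M\mid\cF_v]}^2\mid\cF_v\bigr]$ satisfy $\sum_vV_v(t,z)\le C$ at every point.
\item[(M4)] Given $\cF_v$, the exit has density at most a deterministic number $p_v$, and $K^2w^{m-2}\sum_vp_v\le C$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:base}
There is a $(K,w,1)$-module whose constant depends only on $d$.
\end{lemma}
\begin{proof}
Use one move of duration $K$, from center $0$ and radius $K$ to center $e$ and radius $w$. Here $e$ is uniform on $[-K,K]^m$, and the only cut is empty. Lemma~\ref{lem:phase} and \eqref{eq:tip} give (M1) and (M2). While $\psi\le\frac12$, the radius is at least $K/2$, so $\norm{\cJ M}\le C$. Afterwards the center has density $O(K^{-m})$, so \eqref{eq:tip} gives $V_1\le C(\rho/K)^{m-2}\le C$. Finally, (M4) holds because $w\le K$.
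\end{proof}

\begin{lemma}[Composition]\label{lem:comp}
Suppose an $(r,w',Q)$-module is given. Let $K$ be large, and assume $\max\{w',\sqrt K\}\le w$, $w\log K\le r$, $r\log^2K\le\ell\le K$, and
\begin{equation}\label{eq:cond}
 r^m\ge QK^2w^{m-2},\qquad \ell^{m+1}\ge QK^2r^{m-1}\log^2K.
\end{equation}
Then there is a $(K,w,nQ)$-module with $n=\lfloor K/\ell\rfloor$. Its constant depends only on $d$ and the given constant.
\end{lemma}
The first condition in \eqref{eq:cond} hides the doors, and the second hides the rooms.

\begin{proof}
\emph{Construction.} Begin with a move of duration $K$ that shrinks the radius from $K$ to $w$. Then run $n$ stages. Stage $i$ starts at time $t_i$ with a single tip of radius $w$, and has seven phases.
\begin{enumerate}
\item Inflate the radius to $C_1r$, in time $r$.
\item Split the tube into a tip of depth $r/2$ and a room carrying the rest of the depth. Shrink the tip to radius $r$, in time $r/4$. Its depth is now $r$.
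\item Continue the tip by an independent translated copy of the given module.
\item Move the resulting tip, of radius $w'$, by $u_i\sim\mathrm{Unif}[-r,r]^m$, in time $r$.
\item Widen it to radius $w$, in time $r$.
\item Merge the room into the tip.
\item Move the tip by $U_i\sim\mathrm{Unif}[-\ell,\ell]^m$, in time $\ell$. Then keep its center and radius fixed, with $A'=2$, for an independent time uniform on $[0,\ell]$.
\end{enumerate}
Choose $C_1$ so that phases 3--6 take place inside the floor of the room. Phases 1--6 have a deterministic duration $O(r)$, and each stage lasts between $\ell$ and $C\ell$. After stage $n$, keep waiting until a deterministic time $\tau=O(K)$.

The cuts are the pairs $v=(i,v')$. Cut $v$ consists of all variables of the stages before $i$, together with cut $v'$ of the $i$th copy. It determines $t_i$ and the room of stage $i$.

\emph{Properties (M1) and (M2).} The phases join smoothly, and the depths always sum to $K+2t$. This gives (M1). In phase 3, the gradient bound is inherited from the given module on the floor of the room, and $\partial_t(t-M)=1$ elsewhere. Lemma~\ref{lem:phase} covers the other phases. Each new tube has depth at most a constant times its squared radius, and $K\log^2K\le r^2$, so the Hessian is bounded. Also
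\begin{equation}\label{eq:slice}
 \int\norm{\cJ M(t,z)}^2dz\le
 \begin{cases}CK^2r^{m-2}\log^2K&\text{in phases 1--6},\\ CK^2w^{m-2}&\text{in phase 7 and after stage }n.\end{cases}
\end{equation}
Both bounds are $O(K^m)$, as is the integral during the initial move.

\emph{Property (M4).} A sum of $j$ independent uniform variables on $[-1,1]$ has density $O(j^{-1/2})$. Given $\cF_{(i,v')}$, the exit contains the independent summand $U_i+\dots+U_n$. So we may take $p_{(i,v')}=C\ell^{-m}(n+1-i)^{-m/2}$. As $m\ge3$, these sum to at most $CQ\ell^{-m}\le CQr^{-m}$, and \eqref{eq:cond} gives (M4).

\emph{Property (M3).} Fix $(t,z)$ and $v=(i,v')$. Before phase 3 of stage $i$, $V_v=0$. During phases 3--6 of stage $i$ the room is $\cF_v$-measurable, so it does not contribute.
\begin{itemize}
\item In phase 3, $V_v$ is the variance $V_{v'}$ of the copy.
\item In phase 4, \eqref{eq:tip} gives $V_v\le Cp_{v'}r^2w'^{\,m-2}$.
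\item In phases 5 and 6, the center contains the summand $u_i$. So $V_v\le Cr^{-m}K^2w^{m-2}\le C/Q$.
\end{itemize}
Each of these bounds sums to $O(1)$ over $v'$, and $t$ lies in these phases for at most one $i$.

For later $t$, we use $V_v\le\E[\norm{\cJ M(t,z)}^2\mid\cF_v]$ and split according to the stage containing $t$. The timing is independent of all $u_k$ and $U_k$. Phase 7 of stage $i$ contributes at most $C/Q$, again because of $u_i$, and only if $t\le t_i+C\ell$. The period after stage $n$ contributes at most $Cp_vK^2w^{m-2}$.

Suppose $t$ lies in stage $i+j$ with $j\ge1$. Then $j\ge j_0/C$, where $j_0=1+(t-t_i)/\ell$. Condition on all variables other than $U_i,\dots,U_{i+j-1}$. Now $\cJ M(t,\cdot)$ is a fixed function translated by their sum. Its second moment at $z$ is therefore at most $C\ell^{-m}j_0^{-m/2}$ times the integral in \eqref{eq:slice}.

Moreover, given $\cF_v$, the time $t$ lies in phases 1--6 of a later stage with probability $O(r/\ell)$. Indeed, only $O(1)$ waiting periods begin in $[t-C\ell,t]$, and each ends in $[t-Cr,t]$ with conditional probability $O(r/\ell)$. By \eqref{eq:cond}, the later stages thus contribute at most
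\[
 C\ell^{-m}j_0^{-m/2}\Bigl(\frac r\ell K^2r^{m-2}\log^2K+K^2w^{m-2}\Bigr)\le\frac CQ\Bigl(1+\frac{t-t_i}{\ell}\Bigr)^{-m/2}.
\]
The times $t_i$ are $\ell$-separated and $m\ge3$. Summing over $i$ and $v'$ proves (M3).
\end{proof}

\subsection{Extension to the whole space}
\begin{lemma}\label{lem:H}
A $(K,w,Q)$-module yields a random smooth $H:\R^d\to\R$ with
\[
 \norm{D^2H}\le C,\qquad H(0)-\inf H\le CK,\qquad \norm{\nabla H(0)}=1.
\]
Property (M3) holds for $H$ on all of $\R^d$. For a constant $c_0>0$, $\norm{\nabla H(t,z)}<c_0$ implies $\norm{z-e}\le2w$.
\end{lemma}
\begin{proof}
Let $M$ vanish for $\norm z\ge R$, where $R\asymp K$. Fix a smooth convex $\phi$ with $\phi=0$ on $[0,1]$ and $\phi'=1$ on $[2,\infty)$. Set $H=F+R\phi(\norm z/R)$, where $F$ is defined as follows.

On $[0,\tau]$, let $F=t-M$. Where $\phi\ne0$ we have $\partial_tH=1$, and elsewhere (M2) applies.

For $t\ge\tau$, continue the exit tube and let $A'$ decrease smoothly from $2$ to $0$ over a period $K$. Outside this tube, $\partial_tH=1$. Here (M3) follows from (M4) and \eqref{eq:tip}.

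On $[-K/4,0]$, prepend a move centered at $0$ that shrinks the radius from $2R$ to $K$. The term with $\phi$ increases radially, as does $-M$, so the proof of Lemma~\ref{lem:phase} applies.

For $t\le-K/4$, let $F=-t-K+A(t)\bigl(1-\chi(\norm z/(2R))\bigr)$. Here $A\in[K/4,K/2]$ is a smooth continuation of $K+2t$ with bounded first and second derivatives. If $\norm z\le2R$, then $\partial_tH=-1$. Otherwise the radial derivative is at least $1$.

In all ranges $H\ge-CK$ and the Hessian is bounded. For $t\le0$ the function is deterministic, and near the origin $H=-t-K$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:low} and Proposition~\ref{prop:stat}}\label{app:low}
Let $\zeta:\R^d\to\R^d$ have independent coordinates, each a centered stationary Gaussian field with spectral density $(1+\norm\omega^2)^{-d}$. Then
\[
 \E\norm{\zeta(u)}^2\le C,\qquad \E\norm{\zeta(u)-\zeta(u')}^2\le C\norm{u-u'}^2.
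\]
Its Cameron--Martin space is the Sobolev space $W^{d,2}$. For a smooth shift $g$ and finitely many points $u_i$,
\begin{equation}\label{eq:kl}
 \mathrm{KL}\bigl((\zeta(u_i))_i\,\big\|\,((g+\zeta)(u_i))_i\bigr)\le C\sum_i\int_{B(u_i,3)}\sum_{k=0}^d\norm{D^kg}^2 .
\end{equation}
To see this, multiply $g$ by the indicator of $\bigcup_iB(u_i,2)$ mollified at radius one. This does not change $g$ at the points. Then apply the Cameron--Martin formula and data processing.

\begin{lemma}\label{lem:info}
Let $H$ come from a $(K,\sqrt K,Q)$-module with $K$ large. Let the oracle return $\nabla H(u)+s\zeta(u/w_*)$, with a fresh field in each round. Any algorithm that finds a point with $\norm{\nabla H}<c_0$ with probability at least $2/3$ needs a budget of $N\ge cQs^2$ calls.
\end{lemma}
\begin{proof}
Let $\bar V_v(u)$ be the average of $V_v$ over $B(u,3w_*)$, and let $W_v$ be the sum of $\bar V_v$ over all queries. By (M3), $\sum_vW_v\le CN$ on every run. Fix a cut $v$ with $\E W_v\le CN/Q$, and put $\Lambda=10CN/Q$.

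Reveal the variables of cut $v$ to the algorithm, so that it can compute $\bar V_v$. Make it give up just before any round that would raise $W_v$ above $\Lambda$. By Markov's inequality, it still succeeds with probability at least $\frac23-\frac1{10}$.

Now run this modified algorithm with $H$ replaced by $\E[H\mid\cF_v]$ in the oracle. Given $\cF_v$, this reference run is independent of the remaining variables. By Lemma~\ref{lem:H} and (M4), its output succeeds for $H$ with probability at most $Cp_vw^m\le Cw^2/K^2=C/K$.

Compare the joint laws of $H$ and the transcript in the two runs. By the chain rule, \eqref{eq:kl} and the same independence, the divergence of the reference law from the true law is at most $Cs^{-2}\E_{\rm ref}W_v\le C\Lambda/s^2$. For large $K$ the success probabilities differ by at least $\frac12$. Pinsker's inequality gives $\Lambda\ge cs^2$.
\end{proof}

\paragraph{Class membership.}
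Let $\ell_0=O(1)$ bound the Hessian of $H$. Apply Proposition~\ref{prop:lift} with
\[
 \gamma^2=\kappa/4,\qquad h=\mu/(4\ell_0),\qquad q=2\eps/(c_0\gamma).
\]
The smoothness constant is at most $3\mu/2+5L/16\le L/2$. Since $q^2/h\asymp\eps^2/L$, both initial conditions hold for $K=cT$ and $T\ge T_0$. An $\eps$-stationary point of $\Phi$ gives, by a known rescaling, a point with $\norm{\nabla H}\le3c_0/5$.

Take $s=c'\sigma_1/q$ with $\sigma_1\le\sigma$ and $c'$ small, so that the variance is at most $\sigma^2$. One call for $f$ is simulated by one call for $H$. Lemma~\ref{lem:info} therefore gives the lower bound
\begin{equation}\label{eq:final}
 c\,Q\,\kappa\sigma_1^2/\eps^2 .
\end{equation}

\paragraph{Rate under bounded variance.}
Take $\sigma_1=\sigma$ and $w_*=1$. The polynomial in \eqref{eq:root} is positive at $0$ and equals $9-3d$ at $1$. For $d=4$ it is negative at $\frac12$. Hence $\theta=\theta_d$ satisfies $0<\theta<\min\{1,(d-3)/2\}$. The slope of the polynomial on $[0,1]$ is $-d^2+O(d)$, so $\theta_d=1-O(1/d)$. Put
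\[
 \alpha=\frac{d+1}{2(d-1-\theta)},\qquad \beta=\frac{2+(d-2+\theta)\alpha}{d}.
\]
Equation \eqref{eq:root} is equivalent to $1-\beta=\theta(1-\alpha)$. It follows that $\frac12<\alpha<\beta<1$.

We claim that, for each fixed $j\ge0$ and all large $K$, there is a $(K,\sqrt K,Q)$-module with $Q\asymp K^{\theta(1-\alpha^j)}$ and with constant independent of $K$. For $j=0$ this is Lemma~\ref{lem:base}. For the inductive step, take $w=\sqrt K$, $r=K^\alpha$ and $\ell=K^\beta$. Then
\[
 r^m=K^{\alpha\theta}K^2w^{m-2},\qquad \ell^{m+1}=K^{\alpha\theta}K^2r^{m-1}.
\]
The level-$j$ module of scale $r$ has $Q\log^2K\le K^{\alpha\theta}$ for large $K$, so Lemma~\ref{lem:comp} applies. The new exponent is $1-\beta+\alpha\theta(1-\alpha^j)=\theta(1-\alpha^{j+1})$, as claimed. Choose $j$ with $\alpha^j\le\delta$ and use \eqref{eq:final}.

\paragraph{Rate under averaged smoothness.}
Take $\sigma_1^2=\min\{\sigma^2,\kappa L\Delta\}$ and $w_*=w'=w=\sqrt K$. We may assume that $\delta$ is small. Apply Lemma~\ref{lem:comp} once to the $(r,w,1)$-module of Lemma~\ref{lem:base}, with
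\[
 r=K^{\frac{d+1}{2(d-1)}},\qquad \ell=K^{\delta}(K^2r^{d-2})^{1/d}.
\]
This gives $Q\asymp K^{\frac{(d-2)(d-3)}{2d(d-1)}-\delta}$. The oracle for $H$ has AS constant at most $\ell_0+Cs/\sqrt K$. The lifted constant is thus at most
\[
 \frac L2+\frac{Chs}{\sqrt K}\le\frac L2+Cc'\mu\sqrt{\frac{\kappa\sigma_1^2}{L\Delta}}\le L
\]
for small $c'$. Now \eqref{eq:final} completes the proof of Theorem~\ref{thm:low}.\qed

\paragraph{Proof of Proposition~\ref{prop:stat}.}
Let $y$ be scalar, put $b=4\eps/\kappa$, and define
\[
 f_\pm(x,y)=\tfrac L2x_1y-\tfrac\mu2y^2\pm by.
\]
In each round, add one $\mathcal N(0,\sigma^2)$ variable to all returned $y$-derivatives. Both instances belong to both classes. Their primal gradients differ by $\kappa b=4\eps$ everywhere, so no point is $\eps$-stationary for both. Success on both requires total variation at least $1/3$, and hence divergence at least $2/9$. Each round contributes $2b^2/\sigma^2$. So at least $\kappa^2\sigma^2/(144\eps^2)$ rounds are needed.\qed

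\end{document}
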